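\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}{\mathcal}
\newcommand{\OneTo}[1]{[1:#1]}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\Ext}{Ext}
\allowdisplaybreaks

\begin{document}

\title{A Fixed Number of Guessing Stages Gives Only a Polynomial Advantage
over a Strictly Less Noisy Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence $X^n$ is sent to Bob and to Eve over two memoryless channels. Both then try to
guess a secret, and along the way both may test guesses of auxiliary strings chosen by the
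sender. We ask how much these strings can favor Bob when the secrecy capacity is zero and
only guesses are counted. We prove two results, both uniform in $n$.
(1)~Suppose that Eve's channel is strictly less noisy than Bob's and that Bob guesses in a
fixed number of stages. If there are at most $q$ strings and Bob makes at most $q$ guesses,
then Eve attains his success probability to within $1/q$ with polynomially many guesses in
$q$. The result extends to random oracles. For such channels, and for decoders with a fixed
number of query rounds, a random oracle therefore cannot replace the obfuscation that is
known to overcome the Csisz\'ar--K\"orner bound.
(2)~Suppose that Bob's channel is binary symmetric with bias $\theta$, that Eve sees each
bit with probability $\lambda$, and that correct guesses of the $m$ strings are confirmed.
Then a polynomial bound holds for any number of stages, provided that
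$\lambda\ge 4d\lceil m^{1/d}\rceil\theta^2$ for a fixed $d$. No such bound holds when
$\lambda<\theta^2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the guessing problem of Massey \cite{Massey} and Arikan \cite{Arikan}, candidates for an
unknown sequence are tested until one of them is confirmed. Graczyk and Sason \cite{GS}
showed that the effort can drop exponentially if the guesser may first guess a description
of the sequence. They proposed to study the cryptographic problems of \cite{MA,BHL} when
intermediate guesses of this kind are allowed.

In a cryptographic setting there are two guessers, and a description is useful if it helps
the legitimate one more than the adversary. Let Bob and Eve observe $X^n$ through memoryless
channels $W$ and $V$. If $V$ is not less noisy than $W$, then the secrecy capacity is
positive, and coding lets Bob find in one guess a secret that costs Eve exponentially many
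\cite{CK78,CKbook}. If $W$ is a degraded version of $V$, then Eve can imitate Bob. Between
these cases the secrecy capacity is zero, but Eve cannot produce a sample of Bob's
observation.

We study this intermediate case. The sender may prepare $m$ strings, which can be arbitrary
randomized functions of the whole block. They may be guessed in any order, and a correct
guess may release further information. A \emph{stage} is a batch of guesses that are chosen
before any of them is answered. Our results are as follows.
\begin{enumerate}[1)]
\item Let $V$ be strictly less noisy than $W$ (Definition~\ref{def:ln}), and fix the number
$J$ of Bob's stages. If $m\le q$ and Bob makes at most $q$ guesses, then Eve has a strategy
with at most $q^{c}$ guesses and
\begin{equation}\label{eq:first}
 \prob[\text{Eve wins}]\ \ge\ \prob[\text{Bob wins}]-1/q,
\end{equation}
where $c$ depends only on $V$, $W$ and $J$ (Theorem~\ref{thm:fixed} in
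Section~\ref{sec:fixed}). For a given $V$, this covers every $W$ in the relative interior of
the set of channels with zero secrecy capacity. It also gives an attack with polynomially
many queries on every wiretap code in the random-oracle model whose decoder has a fixed
number of query rounds (Corollary~\ref{cor:rom}).
\item Let $W$ be binary symmetric with crossover probability $(1-\theta)/2$, let $V$ be an
erasure channel that reveals its input with probability $\lambda$, and assume that correct
guesses are confirmed. If
\begin{equation}\label{eq:second}
 \lambda\ \ge\ 4d\,\lceil m^{1/d}\rceil\,\theta^2 ,
\end{equation}
then Eve comes within $\delta$ of the success probability of any strategy of Bob with $T$
guesses, however many stages it has, by using $T(2m/\delta)^{c(d)}$ guesses
(Theorem~\ref{thm:many} in Section~\ref{sec:many}).
\end{enumerate}
Eve's computation is unrestricted throughout. The case of fixed channels with an unbounded
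number of stages remains open.

These results bear on computational wiretap coding. Ishai, Korb, Lou and Sahai \cite{IKLS}
showed that idealized obfuscation permits secure communication whenever $W$ is not a
degraded version of $V$. For binary inputs, indistinguishability obfuscation and injective
pseudorandom generators suffice \cite{IJLSZ}. For the two channels in Item~2, this moves the
threshold for secrecy from $\lambda=\theta^2$ to $\lambda=\theta$. One may hope to do the
same with hash functions, or with the digital lockers that are used to build fuzzy
extractors \cite{CFPRS}. Under the restrictions above, our results exclude this when these
primitives are modeled as oracles.

Guessing wiretappers with a single verifier have been studied through their exponents
\cite{MA,Chan,Merhav}. Our attacks follow the principle of learning the likely queries of an
honest party, which is due to Impagliazzo and Rudich \cite{IR} (see also \cite{BM,CKP}).
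Those works find such queries by simulating the honest parties, which is what Eve cannot do
here. The less noisy order can replace simulation for one decision, as long as Eve's other
knowledge is independent of her channel noise. After one stage this fails, because her noise
determines which strings she has found. A similar difficulty arises in adaptive data
analysis \cite{Dwork}.

We remove this dependence in two ways. Section~\ref{sec:fixed} exchanges Bob's observations
for Eve's one group of coordinates at a time, and makes the guesses needed for each exchange
without looking at that group. Section~\ref{sec:many} reuses a few independent observations
by random rounding, an idea taken from Saks and Zhou \cite{SZ}. Both sections use reverse
hypercontractivity \cite{MOS} to amplify a small probability of success, as Liu, van Handel
and Verd\'u do in their converse proofs \cite{LHV}.

\section{Preliminaries}
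\label{sec:prelim}

All alphabets are finite, and $\OneTo{n}:=\{1,\ldots,n\}$. The output distribution of a
channel $W$ under the input distribution $P$ is written $PW$. A channel acts on a sequence
independently in each coordinate.

\begin{definition}[Scheme]\label{def:scheme}
A scheme of size $m$ is a random tuple $\Omega=(X^n,M,S,F,K)$. Here $X^n$ is the channel
input, $M$ is a public message, $F\colon\set{U}\to\set{A}$ is an answer function on a set
$\set{U}$ of strings, $S\subseteq\set{U}$ has at most $m$ elements, and $K\in S$ is the
secret. Conditionally on $(X^n,M,S,F|_S,K)$, the values $F(u)$ for $u\notin S$ are i.i.d.\
according to a fixed distribution $\mu$. In a \emph{password scheme}, $F$ equals a special
symbol $\bot$ outside $S$ and differs from $\bot$ on $S$. The elements of $S$ are then called
passwords.
\end{definition}

Given $\Omega$, Bob receives the output $Y^n$ of $W$ and Eve receives the output $Z^n$ of
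$V$, both on input $X^n$. They know the law of $\Omega$, and they see $M$, which we suppress
from the notation. A guess $u$ is answered by $F(u)$. A guesser \emph{wins} if one of its
guesses equals $K$. We take Bob's strategy to be deterministic, since his private randomness
can be fixed at its best value.

Two-stage guessing with a description $f$, as in \cite{GS}, corresponds to the two passwords
$(1,f(X^n))$ and $K=(2,X^n)$. A random oracle corresponds to a uniform $\mu$, with $S$
containing the sender's queries. In that case an answer does not tell whether the guess was
in $S$.

\begin{definition}[Less noisy channels]\label{def:ln}
The channel $V$ is less noisy than $W$, written $V\succeq W$, if $I(U;Z)\ge I(U;Y)$ whenever
$U$ is conditionally independent of the outputs given the input \cite{KM}. We call $V$
\emph{strictly less noisy} than $W$ if
\begin{equation}\label{eq:strict}
 W(y|x)=(1-\epsilon)\,W^+(y|x)+\epsilon\,\nu(y)
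\end{equation}
for some $\epsilon\in(0,1)$, some distribution $\nu$ of full support, and some channel $W^+$
with $V\succeq W^+$.
\end{definition}

Fix $V$ and Bob's output alphabet. The secrecy capacity vanishes exactly on the set
$\{W: V\succeq W\}$ \cite{CK78}. This set is convex, and it contains the channel whose output
is uniform for every input. Hence \eqref{eq:strict} holds throughout its relative interior.
For the two channels in Item~2 of Section~\ref{sec:intro}, $V\succeq W$ if and only if
$\lambda\ge\theta^2$ \cite{Nair}. If $\lambda>\theta^2>0$, then \eqref{eq:strict} holds with
$W^+$ the binary symmetric channel of bias $\sqrt\lambda$.

\begin{proposition}[\cite{PW,MP}]\label{prop:ln}
If $V\succeq W$, then $V^{\otimes n}\succeq W^{\otimes n}$ for every $n$. Moreover,
$\chi^2(PV\|QV)\ge\chi^2(PW\|QW)$ for all input distributions $P\ll Q$.
\end{proposition}

\begin{proposition}[Hypercontractivity]\label{prop:hc}
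Let $Y_1,\ldots,Y_n$ be independent, and let $\alpha\in(0,1)$. For $g\ge0$, let
$\mathsf{T}g(y^n)$ be the expected value of $g$ when each coordinate $y_t$ is independently
redrawn from the law of $Y_t$ with probability $\alpha$. Write $\|g\|_s=(\E g(Y^n)^s)^{1/s}$.
\begin{enumerate}[a)]
\item \cite[Corollary~1.11]{MOS}: If $g>0$, $s'<s<1$ and $1-\alpha\le(1-s)/(1-s')$, then
$\|\mathsf{T}g\|_{s'}\ge\|g\|_s$.
\item \cite[Chapter~10]{OD}: If the laws of the $Y_t$ belong to a fixed finite family, then
$\|\mathsf{T}g\|_2\le\|g\|_s$ for some $s\in(1,2)$ that depends only on $\alpha$ and the
family.
\end{enumerate}
\end{proposition}

We use these propositions through the next two lemmas.

\begin{lemma}\label{lem:smooth}
Let $(O_t,Y_t)$, $t\in\OneTo{n}$, be independent pairs with
$\prob[Y_t=y\mid O_t]\ge\alpha\,\prob[Y_t=y]$ for all $y$, where $\alpha\in(0,1)$. Let $g$
take values in $[0,1]$, and put $h=\E g(Y^n)$ and $f=\E[g(Y^n)\mid O^n]$.
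\begin{enumerate}[a)]
\item For every $\sigma>0$, we have $h\,\prob[f<\sigma]\le\sigma^{\alpha/(2-\alpha)}$.
\item If the laws of the $Y_t$ belong to a fixed finite family, then $\E f^2\le h^{1+p}$ for
some $p>0$ that depends only on $\alpha$ and the family.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\begin{lemma}\label{lem:convert}
Let $\Sigma$ be a random variable, let $\set{G}\subseteq\set{G}'\subseteq\set{U}$ be random
sets, and let $\tilde X$ be a random input sequence whose length is determined by $\Sigma$.
Given all of these, let $\tilde Y$ and $\tilde Z$ be the outputs of $W^+$ and $V$ on input
$\tilde X$, where $V\succeq W^+$. Define the loss of a set $C\subseteq\set{U}$ by
\begin{equation}\label{eq:loss}
 \Lambda(C):=|\set{G}\setminus C|+|C\setminus\set{G}'| .
\end{equation}
For every set $C$ determined by $(\Sigma,\tilde Y)$, there is a set $C'$ determined by
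$(\Sigma,\tilde Z)$ with $\E\Lambda(C')\le2\,\E\Lambda(C)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:convert}.
\end{proof}

\section{Multi-Stage Guessing: A Fixed Number of Stages}
\label{sec:fixed}

Let $q\ge2$. Consider a scheme of size at most $q$, and a $J$-stage strategy of Bob with at
most $q$ guesses in total. Let $B_j(y^n,F)$ be the set of his guesses in the first $j$
stages. Changing $F$ outside $B_j(y^n,F)$ does not change $B_{j+1}(y^n,F)$. Define
\begin{equation}
 h_j(u):=\prob\bigl[u\in B_j(Y^n,F)\bigm|\Omega\bigr],\qquad
 \set{H}_j(a):=\{u: h_j(u)\ge q^{-a}\}.
\end{equation}
The sets $\set{H}_j(a)$ of likely guesses are functions of $\Omega$, and they grow with $j$
and $a$. Since $\sum_u h_j(u)\le q$, we have $|\set{H}_j(a)|\le q^{a+1}$.

\begin{theorem}\label{thm:fixed}
Let $V$ be strictly less noisy than $W$, and let $J\ge1$. There is a constant
$b=b(V,W,J)\ge2$ with the following property. For every $n$, every $q\ge2$, every scheme of
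size at most $q$, and every $J$-stage strategy of Bob with at most $q$ guesses, Eve has a
strategy with at most $q^{b+1}$ guesses whose set of guesses $A$ satisfies
\begin{equation}\label{eq:sandwich}
 \prob\bigl[\set{H}_J(2)\subseteq A\subseteq\set{H}_J(b)\bigr]\ge1-q^{-2}.
\end{equation}
In particular, \eqref{eq:first} holds.
\end{theorem}

The proof has two parts. We first show that an observer of $W^+$ can predict the likely
guesses of Stage~$j+1$ while asking only likely guesses of the first $j$ stages. We then
transfer this ability to an observer of $V$. In this section, a \emph{constant} may depend on
the channels, on $J$ and on earlier constants, but not on $n$, $q$, the scheme or Bob's
strategy. Because $q\ge2$, a constant factor can be absorbed into a constant power of $q$.

\subsection*{Mixed Observations}

Fix a decomposition \eqref{eq:strict}, and let $R:=\lceil2J/\epsilon\rceil$. Divide the
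coordinates into $R$ groups by i.i.d.\ uniform labels $L_t\in\OneTo{R}$, independent of
$\Omega$. Given $\Omega$ and the labels, let $Y_t^+$ and $Z_t$, $t\in\OneTo{n}$, be
independent outputs of $W^+$ and $V$ on input $X_t$.

For disjoint sets $I,D\subseteq\OneTo{R}$, the observation $O_{I,D}$ consists of all the
labels together with, at each coordinate $t$,
\begin{equation}
 Z_t \ \text{ if } L_t\in I,\qquad \text{nothing \ if } L_t\in D,\qquad
 Y_t^+\ \text{ otherwise}.
\end{equation}
Eve has $O_{\OneTo{R},\emptyset}$, because she can draw the labels herself. A
\emph{procedure on $O_{I,D}$} is a deterministic guessing strategy that sees this
observation.

If $|D|\le J$, a sample of Bob's observation can be generated from $O_{\emptyset,D}$. At each
observed coordinate, set $Y_t=Y_t^+$ with probability
\begin{equation}
 \frac{1-\epsilon}{1-|D|/R}\ \le\ \frac{1-\epsilon}{1-\epsilon/2}\ \le\ 1-\frac{\epsilon}{2}.
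\end{equation}
In all other cases, draw $Y_t$ from $\nu$. By \eqref{eq:strict}, the resulting $Y^n$ has the
law $W^{\otimes n}(\cdot|X^n)$ given $\Omega$. With this $Y^n$, let
\begin{equation}
 f_j(u):=\prob\bigl[u\in B_j(Y^n,F)\bigm|\Omega,\,O_{\emptyset,D}\bigr].
\end{equation}
Conditionally on $\Omega$, Lemma~\ref{lem:smooth} applies with
$\alpha=\frac{\epsilon}{2}\min_y\nu(y)$. Hence there is a constant $p>0$ such that, for all
$\sigma\in(0,1]$,
\begin{equation}
 h_j(u)\,\prob[f_j(u)<\sigma\mid\Omega]\le\sigma^p,\qquad
 \E[f_j(u)^2\mid\Omega]\le h_j(u)^{1+p}.
\end{equation}
Summing over $u$, and using Markov's inequality for the second bound, we get for
$\sigma\le\frac12$
\begin{align}
 \E\,\bigl|\{u\in\set{H}_j(a): f_j(u)<2\sigma\}\bigr| &\le q^{2a+1}(2\sigma)^p,
 \label{eq:miss}\\
 \E\,\bigl|\{u\notin\set{H}_j(b): f_j(u)\ge\sigma/2\}\bigr| &\le 4q^{1-pb}/\sigma^2 .
 \label{eq:false}
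\end{align}
Also, with $\|\cdot\|$ the Euclidean norm on $\mathbb{R}^{\set{U}}$, every estimate $\hat f$
of $f_j$ satisfies
\begin{equation}\label{eq:est}
 \E\,\bigl|\{u:|\hat f(u)-f_j(u)|\ge\sigma/2\}\bigr|\le4\,\E\|\hat f-f_j\|^2/\sigma^2 .
\end{equation}

\subsection*{Predicting the Next Stage from $W^+$}

\begin{lemma}\label{lem:predict}
Let $0\le j<J$ and $k>0$. There is a constant $b$ such that, whenever $|D|\le J$, some
procedure on $O_{\emptyset,D}$ outputs a vector $\hat f_{j+1}$ with
\begin{equation}
 \E\|\hat f_{j+1}-f_{j+1}\|^2\le q^{-k},
\end{equation}
and has all its guesses in $\set{H}_j(b)$ with probability at least $1-q^{-k}$.
\end{lemma}

\begin{proof}
We use induction on $j$. The vector $f_1$ does not depend on $F$, so for $j=0$ it can be
computed without guessing.

Let $j\ge1$. We use a threshold $\sigma$ and a constant $k'$ with $q^{-k'}\le q\sigma$, both
specified below. Run the procedure for $j-1$ with parameter $k'$, and obtain $\hat f_j$. Then
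guess every $u$ with $\hat f_j(u)\ge\sigma$. Let $A$ be the set of all guesses made. Output,
as $\hat f_{j+1}(u)$, the probability that $u\in B_{j+1}(Y^n,F')$, where $Y^n$ is generated
from $O_{\emptyset,D}$, and where $F'$ agrees with $F$ on $A$ and is i.i.d.\ $\mu$ elsewhere.

For $u\notin A$ we have $\hat f_j(u)<\sigma$. So either $f_j(u)\le2\sigma$, or
$f_j(u)\le2|f_j(u)-\hat f_j(u)|$. Since $\sum_uf_j(u)\le q$,
\begin{equation}\label{eq:rho}
 \rho:=\E\sum_{u\notin A}f_j(u)^2\ \le\ 2q\sigma+4q^{-k'}\ \le\ 6q\sigma .
\end{equation}

Let $\Xi:=(X^n,M,S,F|_S,K,O_{\emptyset,D},A,F|_A)$ and $\bar f:=\E[f_{j+1}\mid\Xi]$. The
procedure has looked at $F$ only on $A$. Therefore, given $\Xi$, the values of $F$ outside
$S\cup A$ are still i.i.d.\ $\mu$.

Changing one value $F(w)$ changes $B_{j+1}(y^n,F)$ only if $w\in B_j(y^n,F)$, and it then
moves the indicator vector of this set by at most $\sqrt{2q}$ in norm. It thus moves
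$f_{j+1}$ by at most $\sqrt{2q}\,f_j(w)$. The Efron--Stein inequality
\cite[Theorem~3.1]{BLM}, applied to each component conditionally on $\Xi$, gives
\begin{equation}\label{eq:var}
 \E\|f_{j+1}-\bar f\|^2\le\tfrac12\,\E\sum_{w\notin S\cup A}2q\,f_j(w)^2\le q\rho .
\end{equation}

To compare $\bar f$ with $\hat f_{j+1}$, realize $F'$ by redrawing $F$ on $S\setminus A$
only. This gives $F'$ the required law given $\Xi$. The sets $B_{j+1}(Y^n,F)$ and
$B_{j+1}(Y^n,F')$ agree unless $B_j(Y^n,F)$ meets $S\setminus A$, and they never differ in
more than $2q$ elements. The entries of $\bar f$ and $\hat f_{j+1}$ lie in $[0,1]$, so
\begin{equation}\label{eq:bias}
 \E\|\bar f-\hat f_{j+1}\|^2\le\E\sum_u|\bar f(u)-\hat f_{j+1}(u)|
 \le2q\,\E\sum_{u\in S\setminus A}f_j(u)\le2q\sqrt{q\rho},
\end{equation}
where the last step uses $|S|\le q$ and the Cauchy--Schwarz inequality.

Since $\hat f_{j+1}$ is a function of $\Xi$, its mean squared error is the sum of the
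left-hand sides of \eqref{eq:var} and \eqref{eq:bias}. By \eqref{eq:rho}, this is at most
$q^{-k}$ when $\sigma$ is a sufficiently high constant power of $1/q$. Fix such a $\sigma$.

It remains to locate the guesses. Let $b$ be at least the constant given by the induction
hypothesis for $k'$. By \eqref{eq:false} and \eqref{eq:est},
\begin{equation}
 \prob[A\not\subseteq\set{H}_j(b)]\le q^{-k'}+4\bigl(q^{1-pb}+q^{-k'}\bigr)/\sigma^2 .
\end{equation}
This is at most $q^{-k}$ if we choose first $k'$ and then $b$ large enough.
\end{proof}

\subsection*{Exchanging $W^+$ for $V$}

\begin{lemma}\label{lem:exchange}
Let $0\le j\le J$ and $a>0$. There is a constant $\beta_j(a)\ge a$ such that, for all
disjoint $I,D\subseteq\OneTo{R}$ with $|D|\le J-j$, some procedure on $O_{I,D}$ has a set of
guesses $A$ with
\begin{equation}
 \prob\bigl[\set{H}_j(a)\subseteq A\subseteq\set{H}_j(\beta_j(a))\bigr]\ge1-q^{-a}.
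\end{equation}
\end{lemma}

\begin{proof}
For $j=0$ the sets $\set{H}_0(a)$ are empty, and no guess is needed. Assume the lemma for
some $j<J$. Fix $a$, and fix disjoint sets $I$ and $D$ with $|D|\le J-j-1$.

Put $\zeta:=q^{-a-2R-1}$. Choose a constant power $\sigma\le\frac12$ of $1/q$, then a
constant $b'\ge a$, and then a constant $k\ge a+1$, so that
\begin{equation}\label{eq:choice}
 q^{2a+1}(2\sigma)^p\le\frac{\zeta}{3},\qquad
 \frac{4q^{1-pb'}}{\sigma^2}\le\frac{\zeta}{3},\qquad
 \frac{4q^{-k}}{\sigma^2}\le\frac{\zeta}{3},\qquad
 6q^{b'+1-k}\le\zeta .
\end{equation}
We use the loss \eqref{eq:loss} with $\set{G}=\set{H}_{j+1}(a)$ and
$\set{G}'=\set{H}_{j+1}(b')$. A set with more than $2q^{b'+1}$ elements has a larger loss
than the empty set. Whenever such a set is to be output, we output the empty set instead.
All losses below are then at most $3q^{b'+1}$.

Write $I=\{i_1,\ldots,i_{|I|}\}$ and $I_s=\{i_1,\ldots,i_s\}$. For $s=0,\ldots,|I|$, we
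construct a constant $b_s$ and a procedure $\Pi_s$ on $O_{I_s,D}$ that outputs a set $C_s$,
such that
\begin{equation}\label{eq:invariant}
 \E\Lambda(C_s)\le4^s\zeta,\qquad
 \prob\bigl[\text{all guesses of $\Pi_s$ lie in }\set{H}_j(b_s)\bigr]\ge1-q^{-k}.
\end{equation}

For $s=0$, take the procedure and the constant of Lemma~\ref{lem:predict}, and output
$C_0=\{u:\hat f_{j+1}(u)\ge\sigma\}$. Every string that contributes to the loss is counted in
\eqref{eq:miss}, \eqref{eq:false} or \eqref{eq:est}, with $j+1$ and $b'$ in place of $j$ and
$b$. So \eqref{eq:invariant} follows from \eqref{eq:choice}.

Let $s\ge1$, and put $a_s:=\max\{b_{s-1},k\}$ and $b_s:=\beta_j(a_s)$. The procedure $\Pi_s$
first runs the procedure given by the induction hypothesis, with parameter $a_s$, on
\[
 O_{I_{s-1},\,D\cup\{i_s\}} .
\]
This is its own observation with group $i_s$ left out. It makes no other guesses, so the
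second part of \eqref{eq:invariant} holds. Let $\Sigma$ consist of $M$, this reduced
observation, and the guesses and answers so obtained. Let $\tilde X$, $\tilde Y$ and
$\tilde Z$ be the symbols $X_t$, $Y_t^+$ and $Z_t$ in group $i_s$.

The pair $(\Sigma,\tilde Y)$ determines $O_{I_{s-1},D}$. From it we can therefore run
$\Pi_{s-1}$, taking the answers from $\Sigma$ and returning the empty set if an answer is
missing. Call the result $C$. Except with probability $2q^{-k}$, the record $\Sigma$ covers
$\set{H}_j(b_{s-1})$ and the true run of $\Pi_{s-1}$ stays inside this set. In that event
$C=C_{s-1}$. Hence, by \eqref{eq:choice},
\begin{equation}
 \E\Lambda(C)\le4^{s-1}\zeta+2q^{-k}\cdot3q^{b'+1}\le2\cdot4^{s-1}\zeta .
\end{equation}

Now $\Sigma$, $\set{G}$, $\set{G}'$ and $\tilde X$ are functions of $\Omega$, the labels, and
the channel outputs outside group $i_s$. Given them, $\tilde Y$ and $\tilde Z$ are still the
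outputs of $W^+$ and $V$ on input $\tilde X$. Lemma~\ref{lem:convert} thus gives a set $C_s$,
determined by $(\Sigma,\tilde Z)$, with $\E\Lambda(C_s)\le4^s\zeta$. The procedure $\Pi_s$
knows $(\Sigma,\tilde Z)$ and outputs this set. This proves \eqref{eq:invariant}.

Finally, run $\Pi_{|I|}$ and guess every element of its output. The loss is an integer, so
except with probability $4^R\zeta+q^{-k}\le2q^{-a-1}\le q^{-a}$, the loss is zero and the
earlier guesses lie in $\set{H}_j(b_{|I|})$. The recursion for $b_s$ does not depend on $I$
or $D$. The lemma therefore holds for $j+1$ with
$\beta_{j+1}(a):=\max\{b',b_0,\ldots,b_R\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Apply Lemma~\ref{lem:exchange} with $j=J$, $a=2$, $I=\OneTo{R}$ and $D=\emptyset$, and let
$b=\beta_J(2)$. Eve runs the resulting procedure without repeating guesses, and she stops
before exceeding $q^{b+1}$ of them. As $|\set{H}_J(b)|\le q^{b+1}$, this does not affect the
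event in \eqref{eq:sandwich}. If $K\notin\set{H}_J(2)$, then Bob wins with conditional
probability less than $q^{-2}$. Hence
\[
 \prob[\text{Eve wins}]\ge\prob[K\in\set{H}_J(2)]-q^{-2}\ge\prob[\text{Bob wins}]-2q^{-2},
\]
which gives \eqref{eq:first}.
\end{proof}

\begin{corollary}\label{cor:rom}
Let $V$ be strictly less noisy than $W$, and let $J\ge1$. There is a constant $c=c(V,W,J)$
with the following property. Consider a code of any length for a random message, in which
the encoder and the decoder each make at most $q\ge2$ queries to a public random oracle.
Suppose that the decoder makes its queries in $J$ rounds and errs with probability $\gamma$.
Then Eve can decode with at most $q^c$ queries and with error probability at most
$q^{-4}+\gamma q^c$.
\end{corollary}

\begin{proof}
Fix the decoder's randomness at its best value. Add the possible messages to the domain of
the oracle as new strings. Their answers are independent of everything else, so Eve can
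supply them herself. Let $K$ be the message, and let $S$ consist of $K$ and the encoder's
queries. Treat the decoder's output as a guess in Stage~$J+1$.

Apply Theorem~\ref{thm:fixed} with $q^2$ and $J+1$ in place of $q$ and $J$. By Markov's
inequality, the decoder's error probability given $\Omega$ is less than $q^{-2b}$, except
with probability at most $\gamma q^{2b}$. When it is, $K\in\set{H}_{J+1}(2)$, and
$\set{H}_{J+1}(b)$ contains no other message. On the event in \eqref{eq:sandwich}, $K$ is
then the only message among Eve's guesses. Take $c=2b+2$.
\end{proof}

The polynomial dependence on the size of the scheme cannot be removed. To see this, we
replace the obfuscated program in the construction of \cite{IKLS} by its table. Take the two
binary channels with $\theta^2<\lambda<\theta$, fix $s\in(\lambda,\theta)$, and let $X^n$ be
uniform on $\{\pm1\}^n$. Let $K$ be independent and uniform on a separate set of $2^n$
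strings. Make every $u\in\{\pm1\}^n$ with $\sum_tu_tX_t\ge sn$ a password with answer $K$, so
that $m\le2^n+1$. Bob wins in two guesses with probability tending to one. With probability
tending to one, Eve sees at most $(\lambda+s)n/2$ symbols. By Hoeffding's inequality, each
string is then a password with conditional probability at most $e^{-(s-\lambda)^2n/8}$. She
therefore needs $m^{\Omega(1)}$ guesses.

\section{Multi-Stage Guessing: An Arbitrary Number of Stages}
\label{sec:many}

The constant in Theorem~\ref{thm:fixed} grows with the number of stages. We now remove this
dependence for password schemes, at the price of a larger margin between the channels. The
input alphabet is $\{\pm1\}$. Bob's symbol equals the input with probability $(1+\theta)/2$,
where $\theta>0$, and is its negative otherwise. Eve's symbol equals the input with
probability $\lambda$, and is $0$ otherwise.

\begin{theorem}\label{thm:many}
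For every integer $d\ge1$ there is a constant $c(d)$ with the following property. Let
$\lambda\ge4d\lceil m^{1/d}\rceil\theta^2$ and $\delta\in(0,1)$. For every $n$, every
password scheme of size $m$, and every strategy of Bob with at most $T$ guesses, Eve has a
strategy with at most $T(2m/\delta)^{c(d)}$ guesses and
\begin{equation}
 \prob[\text{Eve wins}]\ge\prob[\text{Bob wins}]-\delta .
\end{equation}
\end{theorem}

Eve's strategy will depend on Bob's strategy but not on the law of the scheme. We fix
$\Omega$ throughout the proof, and all probabilities are conditional on it. Put
\begin{equation}\label{eq:params}
 r:=\lceil m^{1/d}\rceil,\quad J:=r^d,\quad N:=\frac{64\,dJ^2m}{\delta},\quad
 \sigma_d:=1,\quad \sigma_l:=\Bigl(\frac{\sigma_{l+1}}{N^3}\Bigr)^{7}\ \ (0\le l<d).
\end{equation}
Then $m\le J\le2^dm$.

We may assume that Bob has $J$ stages of at most $T$ guesses each. In each stage, let him
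submit all the guesses that his original strategy would make if every string not yet known
to be a password were answered by $\bot$. A stage either finds a new password or contains all
the guesses of the true run. After $m$ stages he has therefore found every password that the
original strategy finds.

\subsection*{Scores and Schedules}

Since $1-(1-4\theta^2)^{dr}\le\lambda$, Eve can generate $dr$ independent outputs of the
erasure channel that reveals each symbol with probability $4\theta^2$. To do so, she erases
further symbols until each is known with probability $1-(1-4\theta^2)^{dr}$. For each known
symbol she then draws the nonempty set of outputs in which it appears. She pairs each output
with an independent threshold that is uniform on $[\frac14,\frac34]$. Call these independent
pairs
\[
 \omega_{l,i}=(\mathbf{Z}_{l,i},\xi_{l,i}),\qquad 0\le l<d,\quad i\in\OneTo{r}.
\]

Let $\mathbf{Y}^+$ be the output of the binary symmetric channel of bias $2\theta$. We obtain
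$Y^n$ by keeping each of its symbols with probability $\frac12$ and redrawing it uniformly
otherwise. For $g\colon\{\pm1\}^n\to[0,1]$, let $\psi_g$ be the multilinear polynomial that
agrees on $\{\pm1\}^n$ with
\[
 \mathbf{y}\mapsto\min\bigl\{1,\ \E[g(Y^n)\mid\mathbf{Y}^+=\mathbf{y}]/\sigma\bigr\}.
\]
This polynomial does not depend on $X^n$. For one of the erasure outputs $\mathbf{Z}$, define
the \emph{score} $s_\sigma(g,\mathbf{Z}):=\psi_g(\mathbf{Z}/(2\theta))$.

\begin{lemma}\label{lem:score}
For all $g,g'\colon\{\pm1\}^n\to[0,1]$ and $\sigma>0$,
\begin{align}
 \E g(Y^n)\cdot\prob\bigl[s_\sigma(g,\mathbf{Z})<\tfrac34\bigr]&\le16\,\sigma^{1/7},
 \label{eq:sa}\\
 \prob\bigl[s_\sigma(g,\mathbf{Z})\ge\tfrac14\bigr]&\le16\,\E g(Y^n)/\sigma,
 \label{eq:sb}\\
 \E\bigl(s_\sigma(g,\mathbf{Z})-s_\sigma(g',\mathbf{Z})\bigr)^2
 &\le\E|g(Y^n)-g'(Y^n)|/\sigma. \label{eq:sc}
\end{align}
\end{lemma}

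\begin{proof}
Both $\mathbf{Z}/(2\theta)$ and $\mathbf{Y}^+$ have independent coordinates with means
$2\theta X_t$ and second moments $1$. A multilinear polynomial therefore has the same second
moment at both, as in the moment matching of \cite{MOO}. Moreover,
\begin{align*}
 \E\bigl(1-\psi_g(\mathbf{Y}^+)\bigr)^2&\le\prob\bigl[\E[g(Y^n)\mid\mathbf{Y}^+]<\sigma\bigr],\\
 \E\bigl(\psi_g(\mathbf{Y}^+)-\psi_{g'}(\mathbf{Y}^+)\bigr)^2
 &\le\E|\psi_g(\mathbf{Y}^+)-\psi_{g'}(\mathbf{Y}^+)|\le\E|g(Y^n)-g'(Y^n)|/\sigma .
\end{align*}
The first line gives \eqref{eq:sa}, by Markov's inequality and Lemma~\ref{lem:smooth}a) with
$\alpha=\frac14$. The second line gives \eqref{eq:sc}. Taking $g'=0$ and using Markov's
inequality gives \eqref{eq:sb}.
\end{proof}

A \emph{schedule} of length $|\bA|=j$ is a sequence $\bA=(A_1,\ldots,A_j)$ of subsets of $S$.
In the \emph{$\bA$-run} of Bob, a guess $u$ in a stage $t\le j$ is answered by $F(u)$ if
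$u\in A_t$ and by $\bot$ otherwise. Later stages are answered truthfully. The empty schedule
thus gives the true run.

Let $\Delta(\bA,\bB)$ be the probability, over $Y^n$, that the $\bA$-run and the $\bB$-run
differ in some guess or answer. It satisfies the triangle inequality. Let $g_{\bA,t,u}(y^n)$
be the indicator that $u$ is guessed in Stage~$t$ of the $\bA$-run. For
$\omega=(\mathbf{Z},\xi)$, define
\begin{equation}
 \Sel_l(\bA,t,\omega):=\{u\in S: s_{\sigma_l}(g_{\bA,t,u},\mathbf{Z})\ge\xi\}.
\end{equation}

If Eve knows $\bA$ and the answers to its passwords, and if $t\le|\bA|+1$, then she can
compute all these scores. She obtains $\Sel_l(\bA,t,\omega)$ by guessing every string whose
score is at least $\xi$. If there are more than $T/\sigma_l^2$ such strings, she
\emph{aborts} instead. By \eqref{eq:sb} and Markov's inequality, this has probability at most
$16\sigma_l$ when $\bA$ is independent of $\omega$.

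The \emph{ideal extension} $\Phi_l(\bA,\omega)$ appends to $\bA$ the $r^l$ sets
$\Sel_l(\bA,t,\omega)$ with $|\bA|<t\le|\bA|+r^l$. Its run differs from the $\bA$-run only if
the latter guesses, in one of these stages, a password that was not selected for that stage.
For fixed $\bA$, \eqref{eq:sa} and \eqref{eq:params} give
\begin{equation}\label{eq:ideal}
 \E\,\Delta\bigl(\bA,\Phi_l(\bA,\omega)\bigr)\le16Jm\,\sigma_l^{1/7}
 \le\frac{\sigma_{l+1}}{4rN^2}.
\end{equation}

The ideal extension depends on only one pair $\omega$. For $l\ge1$, Eve cannot evaluate it
directly, because it involves answers that she does not yet have. The following algorithm
uses the pairs of lower levels to reproduce it exactly with high probability. Its result then
does not depend on those pairs, and they can be used again.

\medskip
\noindent\underline{Algorithm 1 (the extension $\Ext_l(\bA,\omega)$)}:
\begin{enumerate}[a)]
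\item If $l=0$, let $\bB:=\bA$. Otherwise let $\bB_0:=\bA$, compute
$\bB_i:=\Ext_{l-1}(\bB_{i-1},\omega_{l-1,i})$ for $i=1,\ldots,r$, and let $\bB:=\bB_r$.
\item Return $\bA$ followed by the sets $\Sel_l(\bB,t,\omega)$ with $|\bA|<t\le|\bA|+r^l$.
\end{enumerate}

\begin{lemma}\label{lem:replicate}
Let $0\le l<d$, let $\omega$ be one of the pairs $\omega_{l,i}$, and let $\bA$ be a fixed
schedule of length at most $J-r^l$. The probability that $\Ext_l(\bA,\omega)$ aborts or
differs from $\Phi_l(\bA,\omega)$ is at most
\begin{equation}
 \phi_l:=\frac{2Jm}{N}\,(1+r+\cdots+r^l).
\end{equation}
\end{lemma}

\begin{proof}
For $l=0$, only an abort is possible, and $16\sigma_0\le\phi_0$. Let $l\ge1$, and define the
ideal chain
\begin{equation}\label{eq:chain}
 \bB_0^*:=\bA,\qquad \bB_i^*:=\Phi_{l-1}(\bB_{i-1}^*,\omega_{l-1,i}),\quad i\in\OneTo{r}.
\end{equation}
The schedule $\bB_{i-1}^*$ depends only on $\omega_{l-1,1},\ldots,\omega_{l-1,i-1}$. It is
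therefore independent of $\omega_{l-1,i}$ and of all the pairs of levels below $l-1$. By
induction, $\Ext_{l-1}(\bB_{i-1}^*,\omega_{l-1,i})=\bB_i^*$ except with probability
$\phi_{l-1}$. Hence Step~a) produces $\bB_r^*$ except with probability $r\phi_{l-1}$. By
\eqref{eq:ideal} and the triangle inequality,
\begin{equation}\label{eq:close}
 \E\,\Delta(\bA,\bB_r^*)\le\frac{\sigma_l}{4N^2}.
\end{equation}

Consider Step~b) with $\bB_r^*$ in place of $\bB$. This schedule is independent of
$\omega=(\mathbf{Z},\xi)$, so the step aborts with probability at most
$16J\sigma_l\le Jm/N$. Fix a stage $t$ and a password $u$. The functions $g_{\bA,t,u}$ and
$g_{\bB_r^*,t,u}$ differ at $Y^n$ with probability at most $\Delta(\bA,\bB_r^*)$. By
\eqref{eq:sc} and \eqref{eq:close}, the expected absolute difference of their scores is at
most $1/(2N)$. The threshold $\xi$ is independent of both scores and has density at most $2$,
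so it separates them with probability at most $1/N$. There are at most $Jm$ pairs $(t,u)$.
The total failure probability is thus at most $r\phi_{l-1}+2Jm/N=\phi_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Eve performs Step~a) of Algorithm~1 with $l=d$ and the empty schedule. The first part of the
preceding proof applies with $l=d$. Except with probability
$r\phi_{d-1}\le2dJ^2m/N=\delta/32$, she obtains the schedule $\bB_r^*$ of \eqref{eq:chain},
and then she has guessed every password in it.

Let $w$ be the probability that Bob wins. If $K$ does not occur in $\bB_r^*$, then every
winning true run differs from the $\bB_r^*$-run, so $\Delta(\emptyset,\bB_r^*)\ge w$. By
\eqref{eq:close},
\begin{equation}
 \prob[K\text{ occurs in }\bB_r^*]\ \ge\ w-w\,\prob[K\text{ does not occur in }\bB_r^*]
 \ \ge\ w-\frac{1}{4N^2}.
\end{equation}
Eve therefore wins with probability at least $w-\delta$, and we average over $\Omega$.

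She computes at most $J$ selections at each of the $d$ levels, so she makes at most
$dJT/\sigma_0^2$ guesses. By \eqref{eq:params} and $J\le2^dm$, this is at most
$T(2m/\delta)^{c(d)}$.
\end{proof}

For weak channels, Theorem~\ref{thm:many} determines the exponent of the threshold.

\begin{corollary}\label{cor:weak}
Let $\theta=1/\kappa$ and $\lambda=\kappa^{-s}$, where $s>0$ is fixed and $\kappa$ is large.
\begin{enumerate}[a)]
\item Let $s<2$. For password schemes in which $m$ and $T$ are polynomial in $\kappa$, Eve
comes within $1/\kappa$ of Bob's success probability with polynomially many guesses in
$\kappa$, for any blocklength and any number of stages.
\item Let $s>2$. For each $\kappa$, there are schemes with a single password in which, as
$n\to\infty$, Bob wins in one guess with probability tending to one, while Eve needs
exponentially many guesses in $n$.
\end{enumerate}
\end{corollary}

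\begin{proof}
For a), let $m\le\kappa^a$, and choose $d>a/(2-s)$. Then \eqref{eq:second} holds for large
$\kappa$. For b), the secrecy capacity is positive because $\lambda<\theta^2$. Take as $K$
the message of a wiretap code of positive rate with strong secrecy \cite[Chapter~17]{CKbook}.
\end{proof}

\section{Summary and Outlook}
\label{sec:summary}

We compared two guessers who observe the same input through different memoryless channels
and who may guess intermediate strings. For a fixed number of stages, and off the relative
boundary of the less noisy region, Bob can have a superpolynomial advantage if and only if
the secrecy capacity is positive (Theorem~\ref{thm:fixed}, together with \cite{CK78}). This
remains so with a random oracle. For password schemes over the binary symmetric and erasure
channels, we removed the restriction on the stages when $\lambda/\theta^2$ is at least
$4d\lceil m^{1/d}\rceil$ (Theorem~\ref{thm:many}). The following questions are left open.
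\begin{enumerate}[1)]
\item Does Theorem~\ref{thm:fixed} hold with a constant that is independent of $J$?
\item Does Theorem~\ref{thm:many} extend to random oracles? Our proof uses the fact that Eve
recognizes the elements of $S$.
\item What happens when $V\succeq W$ but \eqref{eq:strict} fails, for example when some
output of $W$ excludes an input?
\item What is the smallest possible degree in Theorem~\ref{thm:fixed}? Our constant grows
very quickly with $J$.
\end{enumerate}

\appendices

\section{Proof of Lemma~\ref{lem:smooth}}
\label{app:smooth}

Let $P_t$ be the law of $Y_t$. By assumption,
\[
 \prob[Y_t=y\mid O_t=o]=(1-\alpha)\,Q_t(y|o)+\alpha P_t(y)
\]
for some channel $Q_t$. Let $Y_t'$ be the output of $Q_t$ on input $O_t$. Averaging over
$O_t$ shows that $Y_t'$ has law $P_t$. With $\mathsf{T}$ as in Proposition~\ref{prop:hc}, we
have $f=\E[\mathsf{T}g(Y_1',\ldots,Y_n')\mid O^n]$. Jensen's inequality then gives
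$\E\varphi(f)\le\E\varphi(\mathsf{T}g(Y^n))$ for every convex $\varphi$.

For a), assume that $h>0$, and let $s=\alpha/(2-\alpha)$, so that $1-\alpha=(1-s)/(1+s)$.
Proposition~\ref{prop:hc}a) with $s'=-s$ gives
\[
 \E f^{-s}\le\E(\mathsf{T}g)^{-s}\le\frac{1}{\E g^s}\le\frac1h .
\]
If $g$ has zeros, we apply the proposition to $g+\eta$ and let $\eta\downarrow0$. Markov's
inequality now gives $\prob[f<\sigma]\le\sigma^s/h$.

For b), take $s\in(1,2)$ from Proposition~\ref{prop:hc}b). Then
$\E f^2\le\E(\mathsf{T}g)^2\le(\E g^s)^{2/s}\le h^{2/s}$, and we put $p=2/s-1$.

\section{Proof of Lemma~\ref{lem:convert}}
\label{app:convert}

The loss is a sum over strings, and the membership of each string can be decided separately.
It therefore suffices to fix a string $u$ and a value of $\Sigma$. Conditionally on this
value, let
\[
 \pi_0(x):=\prob[\tilde X=x,\ u\in\set{G}],\qquad
 \pi_1(x):=\prob[\tilde X=x,\ u\notin\set{G}'],
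\]
and let $t_0$ and $t_1$ be the total masses of these measures. If one of them is zero, then
$u$ can be decided without loss, so assume that both are positive.

When $\tilde X$ is observed through a channel $U$, the least expected contribution of $u$ to
the loss is $\ell(U):=\sum_o\min\{\pi_0U(o),\pi_1U(o)\}$. Put $P:=\pi_0/t_0$ and
$Q:=(\pi_0+\pi_1)/(t_0+t_1)$. Omitting the terms with a zero denominator, define
\[
 \Gamma(U):=\sum_o\frac{\pi_0U(o)\;\pi_1U(o)}{\pi_0U(o)+\pi_1U(o)}
 =t_0-\frac{t_0^2}{t_0+t_1}\bigl(1+\chi^2(PU\|QU)\bigr).
\]
Term by term, $\Gamma(U)\le\ell(U)\le2\Gamma(U)$. With $k$ the length of $\tilde X$,
Proposition~\ref{prop:ln} gives
\[
 \ell(V^{\otimes k})\le2\Gamma(V^{\otimes k})\le2\Gamma\bigl((W^+)^{\otimes k}\bigr)
 \le2\ell\bigl((W^+)^{\otimes k}\bigr).
\]
Summing over $u$ and averaging over $\Sigma$ completes the proof.

\end{document}
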